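\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\per}{per}

\title{Robustness of Stable Matchings:\\ Short Proofs of Counting Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two \#P-hardness theorems of Boehmer and Boehmer on robustness in \textsc{Stable Marriage}. One concerns counting the preference profiles at a given swap distance in which a given matching, not necessarily stable at the outset, is unstable. The other concerns counting the ways to delete a given number of agents so that a given agent or pair is unstable. We give short proofs of both, using Turing reductions as the original proofs do. For swaps, the preference lists become chains of Boolean implications. For deletions, the permanent appears as the constant term of one counting polynomial, and hardness holds even if all men have the same preference list.
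\end{abstract}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
 & Proof in \cite{BB} & Proof in this paper\\
\midrule
Matching, \textsc{Swap} & padded lists, duplicated instance, & one swap per blocking pair,\\
(Th.~\ref{th:swap}) & analysis of cheapest list changes & one implication cycle per vertex\\
\midrule
Pair/Agent, \textsc{Delete} & edge covers, vertex-isolating sets, & permanent,\\
(Th.~\ref{th:delete}) & two dynamic programs with oracle calls & one polynomial interpolation
\end{tabular}
\caption{Ingredients of the original and the new \#P-hardness proofs.}\label{tab:overview}
\end{table}

\section{Introduction}
A matching between two groups of agents is stable if no two agents would both rather be together than keep their present situation \cite{GS}. Stability can be lost when agents revise their rankings or leave the market. To measure this risk, Boehmer and Boehmer \cite{BB} proposed applying a fixed number of changes at random and asking how likely a matching, a pair, or an agent is to be stable afterwards. Computing this probability exactly amounts to counting modified instances.

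Their main complexity results show that the counting is \#P-hard for matchings under swaps \cite[Theorem~6]{BB} and for pairs and agents under deletions \cite[Theorem~7]{BB}. The proof of the second result is particularly long. It relates deletion sets to edge sets that isolate a prescribed number of vertices, through a double sum with a correction term. One dynamic program computes the correction term, and another inverts the sum.

\paragraph{Our Contributions.}
We reprove both theorems in full (see Table~\ref{tab:overview}). In each reduction, we choose the budget so that an elementary count determines the shape of every solution.

For swaps (Theorem~\ref{th:swap}), the budget equals the number of blocking pairs. To make the matching stable, exactly one member of each blocking pair must resolve it, and nothing else may change. Each blocking pair is then a Boolean variable, and each preference list is a chain of implications. No list needs to be padded to a prescribed length.

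For deletions (Theorem~\ref{th:delete}), the designated man can remain unassigned only if all other men survive and are matched to the surviving women. The number of ways to achieve this is a polynomial in a spacing parameter, and its constant term is the permanent of a given matrix. The construction also gives a slightly stronger statement than the original one, since all men share one preference list.

The only hardness results that we use are those for the permanent and for independent sets in bipartite graphs. We use no lemma from \cite{BB}.

\paragraph{Related Work.}
The closest work is \cite{BB}, and we know of no other proofs of the two theorems. Our swap reduction starts from the same problem as theirs, which they state as a monotone bipartite 2-SAT problem. Like theirs, it has a tight budget and a four-cycle of blocking pairs for each variable, although we choose the lists and the budget differently. The step from agents to pairs, which adds one agent whom everybody ranks last, is also theirs.

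Boehmer et al.~\cite{BBHN} compute the fewest swaps that make a given matching stable by a minimum cut. Eiben et al.~\cite{E} extend this result to many-to-many matchings. They split the blocking pairs according to which side resolves them, and they note that one swap removes at most one blocking pair. We use both ideas for counting. Closed sets of a system of implications also underlie the proof of Irving and Leather~\cite{IL} that counting stable matchings is \#P-hard.

Recovering the number of perfect matchings from padded instances by interpolation goes back to Valiant~\cite{V2}; see Vadhan~\cite{Va} for many further uses of the method. In our deletion instances, the stable matching is the outcome of a serial dictatorship. Assignment probabilities under serial dictatorship are \#P-hard to compute when the order of the agents is random \cite{ABB,SS}. In our setting the order is fixed and the set of participants varies.

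\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$. A \textsc{Stable Marriage} (SM) instance consists of men, women, and a \emph{profile} that gives each agent a strict ranking of all agents on the other side. The two sides may differ in size. A list ending in ``$\succ\cdots$'' is completed in an arbitrary fixed way.

We write $M(a)$ for the partner of agent $a$ in a matching $M$, and call $M$ \emph{complete} if everybody has a partner. A man and a woman \emph{block} $M$ if each of them is unassigned or prefers the other to their partner. A matching without blocking pairs is \emph{stable}. A pair is \emph{stable} if some stable matching contains it, and an agent is \emph{stable} if some stable matching assigns that agent.

A \emph{swap} exchanges two adjacent entries of one list. The \emph{swap distance} between two profiles is the least number of swaps turning one into the other. As usual, it equals the number of \emph{inversions}, that is, of pairs of entries ordered differently in the two profiles, summed over all lists. \emph{Deleting} an agent removes it from the instance and from every list. The problems of \cite{BB} are the following.

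\medskip
\noindent\textsc{\#Matching-Swap-Robustness}\\
\textbf{Input:} An SM instance, a matching $M$, and $\ell\in\mathbb N$.\\
\textbf{Question:} In how many profiles at swap distance exactly $\ell$ is $M$ not stable?

\medskip
\noindent\textsc{\#Pair/Agent-Delete-Robustness}\\
\textbf{Input:} An SM instance, a designated pair/agent, and $\ell\in\mathbb N$.\\
\textbf{Question:} For how many sets of exactly $\ell$ non-designated agents is the pair/agent not stable after the set is deleted?

\medskip
Hardness refers to polynomial-time Turing reductions, as in \cite{BB}. We reduce from two problems that are known to be \#P-hard:
\begin{itemize}
\item counting all independent sets of a bipartite graph \cite{PB};
\item computing the permanent $\per(A)$ of a matrix $A\in\{0,1\}^{n\times n}$, which is the number of bijections $f\colon[n]\to[n]$ with $A_{i,f(i)}=1$ for all $i$ \cite{V1}.
\end{itemize}
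We also need the following folklore fact.

\begin{observation}\label{ob:serial}
If all men have the same list, then there is exactly one stable matching. It is obtained by letting the women, in the order of this list, each pick her favorite among the men who are still free, if there is one.
\end{observation}
\begin{proof}
The first woman and her favorite man rank each other first. Hence every stable matching joins them, and once they are joined neither belongs to a blocking pair. Remove both and repeat until one side is empty.
\end{proof}

\section{Complexity of the Counting Problems}

\paragraph{Stable Matchings.}
We begin with swaps. We first count the profiles in which the matching is stable, and pass to the complement at the end.

\begin{theorem}\label{th:swap}
\textsc{\#Matching-Swap-Robustness} is \#P-hard, even if $M$ is complete.
\end{theorem}
\begin{proof}
Let $G=(V,E)$ be a bipartite graph with sides $X$ and $Y$. Create men $m_v,m'_v$ and women $w_v,w'_v$ for each $v\in V$, and a woman $w_e$ for each $e\in E$. Give each of these agents $a$ a new private partner $M(a)$ who ranks $a$ first. This defines a complete matching $M$. For a vertex $v$ with incident edges $e_1,\dots,e_d$, and for an edge $e=\{x,y\}$ with $x\in X$ and $y\in Y$, the lists are
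\begin{align*}
m_v&:\ w_v\succ w_{e_1}\succ\dots\succ w_{e_d}\succ w'_v\succ M(m_v)\succ\cdots
& w_v&:\ m_v\succ m'_v\succ M(w_v)\succ\cdots\\
m'_v&:\ w'_v\succ w_v\succ M(m'_v)\succ\cdots
& w'_v&:\ m'_v\succ m_v\succ M(w'_v)\succ\cdots\\
&& w_e&:\ m_y\succ m_x\succ M(w_e)\succ\cdots
\end{align*}
Whenever $a$ ranks $b$ above $M(a)$, also $b$ ranks $a$ above $M(b)$. So the agents above $M(a)$ in the list of $a$ are exactly those with whom $a$ blocks $M$. Let $B$ be the set of these blocking pairs, and set $\ell:=|B|$. Call a profile \emph{good} if it is at swap distance $\ell$ and $M$ is stable in it. We show that good profiles correspond bijectively to independent sets of $G$.

\smallskip
\emph{From profiles to implications.}
Say that $a$ \emph{resolves} $\{a,b\}\in B$ in a profile if $a$ ranks $M(a)$ above $b$ there. In a good profile, every pair in $B$ is resolved by at least one member. Each such resolution is a separate inversion, and there are only $|B|$ inversions. Hence every pair is resolved by exactly one member, and there are no other inversions. In particular, the only change to the list of $a$ is that $M(a)$ moves up, so $a$ resolves a suffix (possibly empty) of its blocking pairs, taken in the order of its list.

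Conversely, suppose that each pair in $B$ is handed to one of its members so that every agent receives a suffix of its blocking pairs. Move each $M(a)$ up just past the suffix of $a$. This takes $|B|$ swaps, resolves every pair, and creates no new blocking pair. Good profiles therefore correspond bijectively to such ways of handing out the pairs.

For $\{m,w\}\in B$, let the Boolean variable $[m,w]$ be true if the pair is handed to the man $m$, and false if it is handed to the woman $w$. For pairs in $B$, the suffix conditions say precisely that
\[
[m,w]\Rightarrow[m,w']\quad\text{if } w\succ_m w',
\qquad\qquad
[m',w]\Rightarrow[m,w]\quad\text{if } m\succ_w m'.
\]

\emph{From implications to independent sets.}
The lists of $m_v$, $w'_v$, $m'_v$, and $w_v$, in this order, give the cycle
\[
[m_v,w_v]\Rightarrow[m_v,w_{e_1}]\Rightarrow\dots\Rightarrow[m_v,w_{e_d}]\Rightarrow[m_v,w'_v]
\Rightarrow[m'_v,w'_v]\Rightarrow[m'_v,w_v]\Rightarrow[m_v,w_v].
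\]
Their conditions hold exactly if all variables on this cycle have a common value $t_v$. Every variable lies on exactly one such cycle. The only remaining conditions come from the women $w_e$, and they read $t_x\Rightarrow t_y$ for each edge $\{x,y\}$ with $x\in X$ and $y\in Y$. These hold exactly if
\[
\{x\in X: t_x\text{ is true}\}\cup\{y\in Y: t_y\text{ is false}\}
\]
is independent in $G$. This gives the desired bijection.

\smallskip
\emph{Taking the complement.}
Let $s$ be the number of agents on each side. Build a new list by inserting the entries one at a time in their original order. The $k$th entry adds any number of inversions from $0$ to $k-1$, each in exactly one way. So the number $T$ of all profiles at distance $\ell$ is the coefficient of $z^\ell$ in
\[
\prod_{k=1}^{s}\bigl(1+z+\dots+z^{k-1}\bigr)^{2s},
\]
which is computable in polynomial time. Subtracting the answer to \textsc{\#Matching-Swap-Robustness} from $T$ gives the number of independent sets of $G$.
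\end{proof}

\paragraph{Stable Pairs and Agents.}
We turn to deletions. In the next reduction, each row of a matrix chooses a column. The rows are free to choose the same column, but every unchosen column contributes a factor divisible by a parameter $q$. Extrapolating to $q=0$ leaves only the bijections.

\begin{theorem}\label{th:delete}
\textsc{\#Agent-Delete-Robustness} and \textsc{\#Pair-Delete-Robustness} are \#P-hard, even if all men have the same preference list.
\end{theorem}
\begin{proof}
\textbf{Agent.}
Let $A\in\{0,1\}^{n\times n}$ with $n\ge1$, and let $q\ge2$ be an integer. The men are $r_1,\dots,r_n$ for the rows, $c_1,\dots,c_n$ for the columns, and the designated man $m^*$. For each column $j$ there is an ordered \emph{block} of $nq$ women. Every man ranks block $1$ first, then block $2$, and so on, following the order within each block.

Whenever $A_{i,j}=1$, let $e_{i,j}$ be the woman in position $(i-1)q+2$ of block $j$. These positions exist and are distinct because $q\ge2$. The women's lists are
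\begin{align*}
e_{i,j}&:\ c_j\succ r_i\succ m^*\succ\cdots\\
\text{every other woman of block }j&:\ c_j\succ m^*\succ\cdots
\end{align*}
Set $\ell:=n^2q-2n\ge0$, so that exactly $4n$ agents besides $m^*$ survive the deletion. After any deletion, Observation~\ref{ob:serial} describes the unique stable matching. A \emph{solution} is a set of $\ell$ agents other than $m^*$ whose deletion leaves $m^*$ unassigned. Let $F$ be the set of all maps $f\colon[n]\to[n]$ with $A_{i,f(i)}=1$ for all $i$.

\begin{lemma}\label{lem:solutions}
Every solution arises in exactly one way from the following procedure, and the procedure yields only solutions. Choose $f\in F$. In each block $j$, choose a woman $h_j$ who strictly precedes all $e_{i,j}$ with $f(i)=j$. Delete all women except the $h_j$ and the $e_{i,f(i)}$.
\end{lemma}
\begin{proof}
In a solution, $m^*$ stays free throughout, so every surviving woman picks a man whom she prefers to $m^*$. The surviving women thus number at most the surviving men other than $m^*$, who number at most $2n$. The two numbers sum to $4n$, so both equal $2n$. Hence all $r_i$ and $c_j$ survive and are picked. By the lists, $r_i$ is picked by some woman $e_{i,f(i)}$, and $c_j$ by some woman $h_j$ of block $j$. If $f(i)=j$, then $e_{i,j}$ passed over her first choice $c_j$, so $h_j$ precedes her.

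Conversely, the procedure keeps $2n$ distinct women and so deletes $\ell$ agents. The first survivor of block $j$ is $h_j$. By induction along the picking order, each $h_j$ picks $c_j$, and each $e_{i,f(i)}$ finds $c_{f(i)}$ taken and picks $r_i$. Nobody picks $m^*$. Finally, the survivors determine the choices: the first survivor of block $j$ is $h_j$, and the other surviving women determine $f$.
\end{proof}

If $j$ is not in the image of $f$, then $h_j$ can be any of the $nq$ women of block $j$. Otherwise, she can be any of the first $(i-1)q+1$ of them, where $i=\min f^{-1}(j)$. By Lemma~\ref{lem:solutions}, the number of solutions is
\begin{equation}\label{eq:poly}
p(q)=\sum_{f\in F}\ \prod_{j\notin f([n])} nq\ \prod_{j\in f([n])}\Bigl(1+q\bigl(\min f^{-1}(j)-1\bigr)\Bigr).
\end{equation}
The right-hand side is a polynomial in $q$ of degree at most $n$. At $q=0$, the term of $f$ is $1$ if $f$ is surjective, and thus bijective, and is $0$ otherwise. Therefore
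\[
p(0)=\per(A).
\]
The $n+1$ instances with $q=2,\dots,n+2$ have $\mathcal O(n^3)$ agents each. From their answers, Lagrange interpolation gives $p(0)$ in polynomial time.

\medskip
\noindent\textbf{Pair.}
Append a woman $w^*$ to the men's common list, let her rank $m^*$ first, and designate the pair $\{m^*,w^*\}$. The budget and the $n^2q+2n$ deletable agents stay the same. Since $w^*$ picks last, she affects no other woman's pick, and she gets $m^*$ exactly if the deleted set is a solution. The answer to the pair problem is therefore $\binom{n^2q+2n}{\ell}-p(q)$, and we recover $\per(A)$ as before.
\end{proof}

For example, let $A$ be the all-ones $2\times2$ matrix. Each of the two bijections contributes $q+1$ to \eqref{eq:poly}, and each of the two constant maps contributes $2q$. So $p(q)=6q+2$, and $p(0)=2=\per(A)$.

\section{Conclusion}
We have given short, self-contained reductions for both counting hardness theorems of \cite{BB}, and shown that the deletion theorem holds even when the men share one list. In our swap reduction, as in the original one, the given matching is not stable in the input profile. It would be interesting to find an equally short reduction for matchings that are stable at the outset. Our arguments also leave untouched the question, raised in \cite{BB}, of the complexity of the decision version of \textsc{Pair-Delete-Robustness}.

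\end{document}
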